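\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Inferring Closed Multiclass Queueing Networks\\ from Class-Blind State Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monitoring data often shows how many jobs are present at each resource, but not which classes they belong to. We study whether a closed product-form network with known service-rate functions can be reconstructed from independent equilibrium samples of these totals. The number of classes, their populations and their demands are all unknown. We first prove that, for linearly independent demand vectors, the classes are determined by linear equations whose coefficients are bounded sample averages. This gives an algorithm that finds the populations exactly and the demands, up to the unavoidable scale of each class, to any accuracy. It allows arbitrary load dependence and never evaluates a normalizing constant. Its cost is polynomial in the numbers of nodes and jobs, the inverse accuracy, the range of the rates and the conditioning of the demands. We then allow more classes than nodes, in networks of single-server queues with a delay node. Any number of classes separated by a fixed angle can be recovered in quasi-polynomial time, and we prove that quasi-polynomially many samples are necessary. The cost is again polynomial if all classes are large and a fixed tensor power of the demands is well conditioned.
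\end{abstract}

\section{Introduction}
Automated capacity management relies on performance models that are fitted to monitoring data. For systems with a fixed number of users or threads, the standard model is a closed multiclass queueing network~\cite{BCMP}. Fitting one normally requires a list of job classes and measurements broken down by class. Operating systems and middleware more readily supply only the total number of jobs at each resource. We call a simultaneous reading of these totals a \emph{class-blind} state sample.

Casale~\cite{Cas} estimates demands from class-labelled state samples by maximum likelihood, and notes that likelihood methods can also accommodate aggregate data. He writes the normalizing constant as an integral of a product of linear forms and derives fast approximations from it. With class-blind samples, however, a fast likelihood does not settle the problem. The classes are latent, their number and populations are discrete unknowns, and local optimization carries no guarantee of finding them.

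We show that the same product of linear forms solves the inference problem directly. Throughout, the service-rate functions are known, all nodes are observed, and demands are sought up to one scale factor per class. Our main result, Theorem~\ref{thm:main}, recovers every product-form network with linearly independent demand vectors. Its cost is polynomial in the numbers of nodes and jobs, the inverse accuracy, the range of the rates and the conditioning of the demands. It makes no assumption on load or bottlenecks. The key fact is that the linear symmetries of the product can be identified stably from statistics that involve moving at most five jobs.

For single-server queues with a delay node, Theorem~\ref{thm:over} replaces linear independence by independence of a tensor power. It recovers any number of classes separated by a fixed angle in quasi-polynomial time. Theorem~\ref{thm:lower} shows that no estimator can do this with polynomially many samples. To our knowledge, these are the first finite-sample and running-time guarantees for recovering the classes of a closed network with queueing from aggregate data.

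Section~\ref{sec:back} defines the model and reviews earlier work. Section~\ref{sec:exact} derives the exact equations and the polynomial-time algorithm. Section~\ref{sec:over} treats models with more classes than nodes, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:concl} concludes. Two perturbation lemmas are proved in the Appendix.

\section{Background}\label{sec:back}

\subsection{Notation}
The network has $M$ nodes and $R$ classes. Class $r$ has $N_r\ge1$ jobs and a demand vector $\theta_r=(\theta_{1r},\dots,\theta_{Mr})^T\ge0$. We put $\mathbf N=(N_1,\dots,N_R)^T$ and $N=\sum_rN_r$. Let $n_{kr}$ count the class-$r$ jobs at node $k$, and let $n_k=\sum_rn_{kr}$. The vector $n=(n_1,\dots,n_M)$ lies in $\mathcal A=\{n\in\mathbb N^M:\sum_kn_k=N\}$. The equilibrium distribution is
\begin{equation}\label{eq:pf}
\pi\bigl((n_{kr})\bigr)\;\propto\; w(n)\prod_{k,r}\frac{\theta_{kr}^{n_{kr}}}{n_{kr}!},
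\end{equation}
where $w:\mathcal A\to(0,\infty)$ is known. In a BCMP network whose node $k$ works at rate $\mu_k(i)$ when it holds $i$ jobs, $w(n)=\prod_k\prod_{i=1}^{n_k}i/\mu_k(i)$~\cite{BCMP}. We do not require $w$ to factorize.

Let $B\ge1$ be such that $w(n')\le Bw(n)$ whenever $n'$ results from $n$ by moving one job. For any mixture of single-server, multi-server and infinite server nodes, we may take $B=N$.

Scaling $\theta_r$ does not change \eqref{eq:pf}, and merging classes with proportional demands does not change the law of $n$. We therefore assume that the $\theta_r$ are distinct points of the unit simplex. Define
\[
\ell_r(y)=\theta_r\cdot y,\qquad P(y)=\prod_{r=1}^R\ell_r(y)^{N_r},
\]
and write $F_n$ for the coefficient of $y^n$ in a polynomial $F$. By the multinomial theorem, a class-blind sample has law
\begin{equation}\label{eq:agg}
p(n)=w(n)P_n/Z,\qquad Z=\sum_{n\in\mathcal A}w(n)P_n .
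\end{equation}

An algorithm receives independent samples from $p$. It \emph{$\varepsilon$-recovers} the network if, with probability at least $0.9$ and up to relabelling of the classes, it returns $R$ and all $N_r$ exactly, together with points $\hat\theta_r$ of the simplex such that $\|\hat\theta_r-\theta_r\|_1\le\varepsilon$.

Conditioning is measured by $s_j$, the least singular value of the $M^j\times R$ matrix with columns $\theta_r^{\otimes j}$, taken as zero if the columns are dependent. Thus $s_1>0$ means that the demand vectors are linearly independent. For generic demands, $s_j>0$ whenever $R\le\binom{M+j-1}{j}$.

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and arrays and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Time is counted in real arithmetic operations. Singular value and eigenvalue decompositions have polynomial cost. Evaluating $w$ and drawing a normal or gamma variate have unit cost. Constants in $O(\cdot)$ are absolute.

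\subsection{Inference methods: state of the art}

\subsubsection{Queueing models}
Demand estimation is surveyed in~\cite{Spi}. The likelihood and Bayesian methods for closed networks in~\cite{Cas,WCS} take the classes and their populations as given. Sharma et al.~\cite{Sha} discover request categories by applying independent component analysis to aggregate resource usage. That approach relies on independent sources, whereas the classes of a closed network interact through the queues. Other work on aggregate data fits parametric Markov chains by gradient descent~\cite{Gao} or estimates open networks of infinite server nodes~\cite{Gup}.

\subsubsection{Distribution learning}
If every node is an infinite server, the jobs are independent and $p$ is a Poisson multinomial distribution. Such laws can be learned in total variation without separation assumptions, with bounds exponential in $M$~\cite{DKT,DKS}. Their factorial cumulants are multiples of $\sum_rN_r\theta_r^{\otimes j}$, so tensor decomposition~\cite{LRA,BCMV} gives the parameters. Queueing makes the jobs dependent and destroys this formula.

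\subsubsection{Techniques used here}
Recovering a polynomial from the Lie algebra of its symmetries is due to Kayal~\cite{Kay}. Koiran and Ressayre~\cite{KR} use this method to factor products of linear forms. Those algorithms evaluate the polynomial at chosen points, which our samples do not allow. Avoiding a normalizing constant by summation by parts is the idea behind score matching~\cite{Hyv}. What we add is that a fixed-order family of such identities determines the symmetries stably, for every $w$.

Section~\ref{sec:over} estimates a logarithmic derivative by denoising~\cite{Vin} in a space of quasi-polynomial dimension, as was done for Gaussian mixtures in~\cite{CKS,GKL}. Our space is built by sensitivity sampling~\cite{LS}. The final step is Jennrich's simultaneous diagonalization~\cite{LRA}.

\subsection{Motivating example: two jobs at two queues}
Take two single-server nodes and two jobs. The states $(2,0),(1,1),(0,2)$ have weights $w=2,1,2$. One class with demands $(1/2,1/2)$ gives $p=(1,1,1)/3$. Two classes with demands $(3/4,1/4)$ and $(1/4,3/4)$ give $p=(3,5,3)/11$. The mean queue lengths agree. Yet dividing the second law by $w$ yields a multiple of
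\[
3y_1^2+10y_1y_2+3y_2^2=(3y_1+y_2)(y_1+3y_2),
\]
which displays the two classes.

By unique factorization, the same argument shows that $p$ always determines the network. It does not give an efficient estimator. In a large model there are exponentially many states, and a sample of polynomial size may never contain the same state twice.

\section{Exact results}\label{sec:exact}

\subsection{Moments without the normalizing constant}
For a homogeneous polynomial $F$ of degree $N$, put $\phi(F)=Z^{-1}\sum_nw(n)F_n$, so that $\phi(P)=1$. Define the operators
\[
D_{kl}=y_k\frac{\partial}{\partial y_l},\qquad D_X=\sum_{k,l}X_{kl}D_{kl}\quad(X\in\mathbb R^{M\times M}).
\]
They preserve the degree and satisfy $D_X(\theta\cdot y)=(X\theta)\cdot y$. In degree $N$, multiplication by a constant $c$ equals $D_{cI/N}$.

\begin{lemma}\label{lem:mom}
Each moment $\phi(D_{k_1l_1}\cdots D_{k_dl_d}P)$ is the mean under $p$ of an explicit statistic that depends only on $w$ and takes values in $[0,(NB)^d]$.
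\end{lemma}
\begin{proof}
For $f:\mathcal A\to\mathbb R$, let $\phi_f(F)=Z^{-1}\sum_nf(n)w(n)F_n$. Then $\phi_1=\phi$ and $\phi_f(P)=\E_pf$. Since $D_{kl}y^n=n_ly^{n+e_k-e_l}$, we have $\phi_f(D_{kl}F)=\phi_{T_{kl}f}(F)$, where
\[
(T_{kl}f)(n)=n_l\,\frac{w(n+e_k-e_l)}{w(n)}\,f(n+e_k-e_l),
\]
read as zero if $n_l=0$. The required statistic is $T_{k_dl_d}\cdots T_{k_1l_1}1$. Each $T_{kl}$ preserves nonnegativity and multiplies the supremum by at most $NB$.
\end{proof}

For example, two distinct single-server nodes give $\phi(D_{kl}P)=\E_p[(n_k+1)1_{\{n_l\ge1\}}]$.

\subsection{Linear equations for the classes}
Suppose that $s_1\ge s>0$. Let $V$ be the span of the $\theta_r$, and let $\psi_1,\dots,\psi_R\in V$ be the dual basis. Then $\psi_r\cdot\theta_t=\delta_{rt}$ and $1\le\|\psi_r\|\le1/s$. Put
\[
\mathcal X=\operatorname{span}\{\theta_r\psi_r^T:1\le r\le R\}.
\]
We define two array-valued linear maps, on $v\in\mathbb R^M$ and $X\in\mathbb R^{M\times M}$ respectively:
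\begin{align*}
(\mathcal Wv)_{k,l,i}&=\sum_mv_m\,\phi(D_{kl}D_{im}P),\\
(\mathcal LX)_{k_1,l_1,\dots,k_4,l_4}&=\phi\Bigl(D_{k_1l_1}\cdots D_{k_4l_4}\bigl(D_XP-\phi(D_XP)P\bigr)\Bigr).
\end{align*}
Their coefficients involve only the moments of Lemma~\ref{lem:mom} with $d\le5$.

\begin{proposition}\label{prop:eq}
Suppose that $s_1\ge s>0$, and let $a=2\sqrt M+1/s$. The following hold for every $w$.
\begin{enumerate}
\item[(i)] $\mathcal W$ vanishes on $V^\perp$, and $\|\mathcal Wv\|\ge s\|v\|/(a\sqrt M)$ for $v\in V$.
\item[(ii)] $\mathcal L$ vanishes on $\mathcal X$. If the rows and columns of $X$ lie in $V$, then
\[
\|\mathcal LX\|\ge\frac{s}{M^2a^4}\,\min_{X'\in\mathcal X}\|X-X'\|_F .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\ell^m=\prod_r\ell_r^{m_r}$, so that $P=\ell^{\mathbf N}$. Let $E_{tr}=D_{\theta_t\psi_r^T}$ and $H_r=E_{rr}$. By duality,
\[
E_{tr}\,\ell^m=m_r\,\ell^{m+e_t-e_r},\qquad H_r\,\ell^m=m_r\,\ell^m .
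\]
In degree $N$, each $E_{tr}$ and each $H_r-c$ with $|c|\le2N$ equals $D_{X'}$ for some $X'$ with $\|X'\|_F\le a$.

(i) We have $v\cdot\nabla P=\sum_tN_t(\theta_t\cdot v)\,\ell^{\mathbf N-e_t}$, which is zero if $v\perp V$. The operator $N_r+1-H_r$ multiplies $\ell^{\mathbf N+e_r-e_t}$ by $\delta_{rt}$. Hence
\[
(N_r+1-H_r)\bigl(\ell_r\,v\cdot\nabla P\bigr)=N_r(\theta_r\cdot v)P .
\]
Apply $\phi$ to both sides. The left side becomes the inner product of $\mathcal Wv$ with an array $X'\otimes\theta_r$ of norm at most $a$. Thus $|\theta_r\cdot v|\le a\|\mathcal Wv\|$ for every $r$. For $v\in V$ we have $\sum_r(\theta_r\cdot v)^2\ge s^2\|v\|^2$, and (i) follows because $R\le M$.

(ii) Expand $X=\sum_{t,r}x_{tr}\theta_t\psi_r^T$. Then
\[
D_XP=\sum_{t,r}x_{tr}N_r\,\ell^{\mathbf N+e_t-e_r}.
\]
If $X\in\mathcal X$, this is a multiple of $P$, so $\mathcal LX=0$. In general, fix $t\ne r$ and consider
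\[
\Gamma=E_{rt}\,(H_t-N_t+1)(H_t-N_t)(N_r-H_r).
\]
On $\ell^{\mathbf N+e_{t'}-e_{r'}}$, the operator $H_t-N_t$ acts as the scalar $\delta_{tt'}-\delta_{tr'}\in\{-1,0,1\}$. The two middle factors of $\Gamma$ therefore give zero unless $t'=t\ne r'$, in which case they give $2$. The last factor then gives $\delta_{rr'}$. So $\Gamma$ annihilates $P$ and every term of $D_XP$ except the one indexed by $(t,r)$. Since $E_{rt}\ell^{\mathbf N+e_t-e_r}=(N_t+1)P$, we obtain
\[
\phi\Bigl(\Gamma\bigl(D_XP-\phi(D_XP)P\bigr)\Bigr)=2N_r(N_t+1)\,x_{tr}.
\]
The left side is the inner product of $\mathcal LX$ with a tensor product of four matrices, each of Frobenius norm at most $a$. Thus $|x_{tr}|\le a^4\|\mathcal LX\|$ for all $t\ne r$. There are fewer than $M^2$ such terms, and $\|\theta_t\psi_r^T\|_F\le1/s$. This proves (ii).
\end{proof}

The proof uses only that $\phi$ is linear and that $\phi(P)=1$. This is why the load and the service rates do not enter the stability bounds.

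\subsection{Polynomial-time recovery}

\begin{theorem}\label{thm:main}
Consider any network \eqref{eq:pf} with $s_1\ge s>0$, and let $\Lambda=\max(2,M,N,B,1/s,1/\varepsilon)$. There is an algorithm that, given $w$, $B$, $s$ and $\varepsilon$, $\varepsilon$-recovers the network from $\Lambda^{O(1)}$ class-blind samples in time $\Lambda^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\xi=\Lambda^{-C}$, with $C$ a large absolute constant. By Lemma~\ref{lem:mom} and Hoeffding's inequality, $\Lambda^{O(1)}\xi^{-2}$ samples give all $O(M^{10})$ moments of order at most five within $\xi$, with probability $0.99$. The norms of $\mathcal W$ and $\mathcal L$ are at most $\Lambda^{O(1)}$. Below, ``approximately'' means within $\Lambda^{O(1)}\xi$, with an exponent independent of $C$.

By Proposition~\ref{prop:eq}(i) and Lemma~\ref{lem:sub} in the Appendix, the estimate of $\mathcal W$ gives $R=\dim V$ exactly. It also gives approximately an $M\times R$ matrix $Q$ whose columns are an orthonormal basis of $V$.

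We therefore know approximately the map $A\mapsto\mathcal L(QAQ^T)$ on $R\times R$ matrices. By Proposition~\ref{prop:eq}(ii), its nonzero singular values are at least $s/(M^2a^4)$, and its kernel is spanned by the matrices
\[
\Pi_r=Q^T\theta_r\psi_r^TQ,\qquad\text{which satisfy}\quad \Pi_r\Pi_t=\delta_{rt}\Pi_r,\quad\|\Pi_r\|_F\le1/s .
\]
Lemma~\ref{lem:sub} gives approximately a Frobenius-orthonormal basis $A_1,\dots,A_R$ of this kernel.

Write $A_i=\sum_rv_{ri}\Pi_r$ and $v_r=(v_{r1},\dots,v_{rR})$. The $v_{ri}$ are eigenvalues of $A_i$, so $|v_{ri}|\le1$. Also $\Pi_r=\sum_ic_iA_i$ for some $c$ with $\|c\|\le1/s$, and then $c\cdot v_t=\delta_{rt}$. Hence $\|v_r-v_t\|\ge s$ for $t\ne r$. By Lemma~\ref{lem:diag}, with probability $0.99$ we obtain approximately every $\Pi_r$, and thus every $X_r=Q\Pi_rQ^T=\theta_r\psi_r^T$. Finally,
\[
N_r=\phi(D_{X_r}P),\qquad \theta_r=\frac{X_rX_r^T\one}{\one^TX_rX_r^T\one},
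\]
where the denominator equals $\|\psi_r\|^2\ge1$. Round the estimate of $N_r$ to the nearest integer and project the estimate of $\theta_r$ onto the simplex. For large $C$, the populations are exact and the demands are within $\varepsilon$.
\end{proof}

Independence of the samples is used only to estimate bounded averages. The recovered model also predicts the per-class behaviour that was never observed, even under different service rates.

\begin{corollary}\label{cor:tv}
Suppose that $\varepsilon$-recovery succeeds. For any weight function $w'$ with constant $B'$, the class-labelled laws \eqref{eq:pf} formed with $w'$ from the true and the recovered demands are within $NB'\varepsilon$ in total variation.
\end{corollary}
\begin{proof}
Distinguish the individual jobs. A placement then has weight $w'(n)$ times the product of the demands of the jobs at their locations. Change the demand vector of one job from $\theta$ to $\hat\theta$. With the other jobs fixed, the values $w'_k$ for its possible locations $k$ differ by at most a factor $B'$. So
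\[
\sum_kw'_k|\theta_k-\hat\theta_k|\le\varepsilon\max_kw'_k\le B'\varepsilon\sum_kw'_k\theta_k .
\]
The unnormalized measure changes in $\ell_1$ norm by at most $B'\varepsilon$ times its mass. The normalized law thus moves by at most $B'\varepsilon$ in total variation. Repeat for all $N$ jobs.
\end{proof}

\section{More classes than nodes}\label{sec:over}

\subsection{Preliminaries}
When $R>M$, the polynomial $P$ need not have any continuous symmetry other than scaling. We use instead the integral form of the normalizing constant~\cite{MM,Cas}. In this section nodes $1,\dots,K$ are single-server queues and node $M=K+1$ is a delay (infinite server) node, whose demands may be zero. Thus $w(n)=n_1!\cdots n_K!$.

Given a sample $n$, draw independent $Y_k\sim\mathrm{Gamma}(n_k+1,1)$ for $k\le K$, and set $Y_M=y_M=1$. By \eqref{eq:agg}, the pair $(n,Y)$ has joint density $Z^{-1}P_n\,y^ne^{-y_1-\dots-y_K}$. Hence $Y$ has the log-concave density $Z^{-1}P(y)e^{-y_1-\dots-y_K}$ on $\mathbb R_+^K$, and
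\begin{equation}\label{eq:g}
g_k(y):=\E[n_k\mid Y=y]=\sum_rN_r\frac{\theta_{kr}y_k}{\ell_r(y)},\qquad k=1,\dots,M .
\end{equation}
Each of $Y_1,\dots,Y_K$ has density at most $1$, being a mixture of gamma laws with shape at least one. The sum $\Sigma=Y_1+\dots+Y_M$ satisfies $\Sigma\ge1$ and $\E\Sigma\le N+M$.

We use four published facts.
\begin{enumerate}
\item[(F1)] Affine images of log-concave measures, and their restrictions to convex sets, are log-concave~\cite{Pre}.
\item[(F2)] If $\chi$ is log-concave and integrable on $(0,\infty)$, then the sequence $\int t^q\chi(t)\,dt/q!$, $q=0,1,\dots$, is log-concave~\cite{Bor}. A nonnegative log-concave variable $X$ therefore satisfies $\E X^q\le q!(\E X)^q$ and $\Pr(X>u\,\E X)\le2e^{-u/2}$.
\item[(F3)] A real log-concave variable satisfies $\|X-\E X\|_{L^q}\le C_0\,q\sqrt{\operatorname{Var}X}$ for $q\ge2$, with $C_0$ absolute~\cite[Ch.~2]{BGVV}.
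\item[(F4)] Suppose that a response lies in $[0,N]$ and has regression function $g$. Let $\hat g$ be the least squares fit from $L$ independent samples over a linear space $\mathcal F$, truncated to $[-N,N]$. Then, by \cite[Thm.~11.3]{GKKW},
\[
\E\|\hat g-g\|_{L^2}^2\le O\bigl(N^2\dim\mathcal F\,(1+\log L)/L\bigr)+8\inf_{f\in\mathcal F}\|f-g\|_{L^2}^2 .
\]
\end{enumerate}
All $L^2$ norms below refer to the law of $Y$.

\subsection{Regression method}
The method estimates the functions \eqref{eq:g} by least squares, differentiates them at one random point, and decomposes the resulting tensor.

\begin{theorem}\label{thm:over}
Consider a network of single-server queues and one delay node, with $s_j\ge s^j$ for a given integer $j\ge1$ and a given $s>0$. Let $\Lambda=\max(2,M,N,j,1/s,1/\varepsilon)$.
\begin{enumerate}
\item[(a)] The network can be $\varepsilon$-recovered with sample size and time $\exp\bigl(O((j^2\log\Lambda)^6)\bigr)$.
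\item[(b)] If also $N_r\ge\Lambda^\delta$ for all $r$ and a given $\delta\in(0,1]$, then sample size and time $C_{j,\delta}\,\Lambda^{O(j^2/\delta)}$ suffice, where $C_{j,\delta}$ depends only on $j$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sep}
In such a network, suppose that the angle between any two demand vectors has cosine at most $1-\Delta$, for a given $\Delta>0$. For any number of classes, the network can be $\varepsilon$-recovered with sample size and time $\exp\bigl(\mathrm{poly}(1/\Delta,\log(MN/\varepsilon))\bigr)$.
\end{corollary}
\begin{proof}
Take $j=\lceil\log(2N)/\Delta\rceil$. The Gram matrix of the normalized vectors $\theta_r^{\otimes j}$ has off-diagonal entries in $[0,1/(2N)]$. Since $R\le N$, its eigenvalues are at least $1/2$. As $\|\theta_r\|\ge M^{-1/2}$, we get $s_j\ge(2M)^{-j/2}$, and Theorem~\ref{thm:over}(a) applies.
\end{proof}

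\subsection{Proof of Theorem \ref{thm:over}}

\subsubsection{Step 1: a space of regressors}
We need a space that approximates \eqref{eq:g} and does not depend on the demands. The difficulty is that $\ell_r(Y)$ can be close to zero. We show that it is nevertheless tracked, within a constant factor, by a linear form with few terms.

\begin{lemma}\label{lem:dict}
Let $0<\eta<1/2$ and $\lambda=\log(2MN/\eta)$. There is a space $\mathcal F$, spanned by $\exp(O(\lambda^6))$ explicit rational functions that depend only on $M$, $N$ and $\eta$, such that $\inf_{f\in\mathcal F}\|f-g_k\|_{L^2}\le\eta$ for every $k$.
\end{lemma}
\begin{proof}
Let $\eta_0=\eta/(3N)$ and $\tau=\eta_0^2/M$. Let $d=O(\lambda)$ be the least integer with $(2/3)^d\le\eta_0$. For a large constant $C$, set
\[
u=\lceil C\lambda^2\rceil,\qquad \Sigma_0=u(N+M),\qquad I=\lceil\log_2(\Sigma_0/\tau)\rceil,\qquad J=48u^2(I+2).
\]
Then $I=O(\lambda)$ and $J=O(\lambda^5)$. Let $\mathcal H$ consist of the functions $h(y)=\tau+\sum_kc_ky_k$ with at most $J$ nonzero coefficients, each a multiple of $\tau/(4\Sigma_0)$ in $[0,M(I+2)]$. Let $\mathcal F$ be spanned by the ratios $y^\alpha/h(y)^d$, where $h\in\mathcal H$ and $y^\alpha$ is a monomial of degree at most $d$. There are $\exp(O(\lambda^6))$ such ratios.

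Fix a class and drop its index. By \eqref{eq:g}, it suffices to approximate $\theta_ky_k/\ell$ within $3\eta_0$.

\emph{Bounding each term of $\ell$.} For $0\le i\le I$, let $t_i=2^i\tau$ and $m_{ik}=\E[\theta_kY_k\mid\ell(Y)\le t_i]$. Put $m_{ik}=0$ if the conditioning event is null. Then $\sum_km_{ik}\le t_i$. Define
\[
q_k=\frac1M+\sum_{i=0}^I\frac{m_{ik}}{t_i},\qquad q=\sum_kq_k\le I+2 .
\]
Call $Y$ \emph{regular} if $\Sigma\le\Sigma_0$ and if $\theta_kY_k\le um_{ik}$ for all $k$ and all $i$ with $\ell(Y)\le t_i$. Each set $\{\ell\le t_i\}$ is convex. By (F1) and (F2), $Y$ is irregular with probability at most $2(M(I+1)+1)e^{-u/2}$.

For regular $Y$ we have $\ell\le\Sigma\le t_I$. The least $i$ with $\ell\le t_i$ satisfies $t_i\le2(\ell+\tau)$. Therefore
\begin{equation}\label{eq:sens}
\theta_kY_k\le2u\,q_k\,(\ell+\tau)\qquad\text{for all }k .
\end{equation}

\emph{Choosing a sparse form.} Draw $J$ indices independently with probabilities $q_k/q$. Let $\ell'$ be the average of the corresponding terms $\theta_ky_k\,q/q_k$. Each term has mean $\ell$. At a regular point, \eqref{eq:sens} shows that each lies in $[0,2u(I+2)(\ell+\tau)]$. Bernstein's inequality then gives
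\[
\Pr\bigl(|\ell'-\ell|>(\ell+\tau)/4\bigr)\le2\exp\Bigl(-\frac{J}{96u(I+2)}\Bigr)=2e^{-u/2}.
\]
By averaging over $Y$, we can fix the indices so that this event has probability at most $2e^{-u/2}$ jointly with $Y$ being regular.

The coefficients of $\ell'$ are at most $M(I+2)$. Rounding them down to multiples of $\tau/(4\Sigma_0)$ changes $\ell'$ by at most $\tau/4$ at regular points. Adding $\tau$ gives $h\in\mathcal H$ with $|h-(\ell+\tau)|\le(\ell+\tau)/2$, outside an event $\mathcal E$ of probability at most $2(M(I+1)+2)e^{-u/2}$.

\emph{Expanding around it.} Put $x=(\ell+\tau)/(2h)$ and
\[
f=\frac{\theta_ky_k}{2h}\sum_{i=0}^{d-1}(1-x)^i=\frac{\theta_ky_k}{\ell+\tau}\bigl(1-(1-x)^d\bigr).
\]
Then $f\in\mathcal F$. Since $\theta_ky_k\le\ell$,
\[
\Bigl|\frac{\theta_ky_k}{\ell}-f\Bigr|\le\frac{\tau}{\ell+\tau}+|1-x|^d .
\]
Some coefficient of $\ell$ is at least $1/M$. The corresponding coordinate of $Y$ either equals $1$ or has density at most $1$. Hence $\|\tau/(\ell+\tau)\|_{L^2}^2\le M\tau=\eta_0^2$.

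Outside $\mathcal E$ we have $1/3\le x\le1$, so $|1-x|^d\le\eta_0$. Everywhere we have $|1-x|\le\Sigma/\tau$. By the Cauchy--Schwarz inequality and (F2),
\[
\bigl\|(1-x)^d1_{\mathcal E}\bigr\|_{L^2}\le\Pr(\mathcal E)^{1/4}\Bigl(\frac{4d(N+M)}{\tau}\Bigr)^d=\Pr(\mathcal E)^{1/4}e^{O(\lambda^2)} .
\]
The constant in the last exponent does not depend on $C$. The right side is therefore at most $\eta_0$ for large $C$, and the three errors sum to at most $3\eta_0$.
\end{proof}

For large populations, ordinary polynomials suffice.

\begin{lemma}\label{lem:poly}
Each $g_k$ is within $N\bigl(2C_0d/\sqrt{\min_rN_r}\,\bigr)^d$ in $L^2$ of a polynomial of degree at most $d$.
\end{lemma}
\begin{proof}
Let $x=\ell_r(Y)/\E\ell_r(Y)$. Unless $\ell_r(Y)$ is constant, (F1) shows that it has a density $t^{N_r}\chi(t)$ with $\chi$ log-concave and integrable. Fact (F2) at $q=N_r,N_r+1,N_r+2$ gives $\operatorname{Var}x\le1/(N_r+1)$. The polynomial $(\theta_{kr}y_k/\E\ell_r)\sum_{i<d}(1-x)^i$ differs from $\theta_{kr}y_k/\ell_r$ by at most $|1-x|^d$. Apply (F3) with $q=2d$ and sum over the classes.
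\end{proof}

For a large absolute constant $C_1$, set
\[
\zeta=\Lambda^{-C_1j},\qquad \eta=\zeta^2(\zeta/2)^{4j}=\Lambda^{-O(j^2)} .
\]
In case (a), take $\mathcal F$ from Lemma~\ref{lem:dict}, where now $\lambda=O(j^2\log\Lambda)$. In case (b), take the polynomials of degree $d=O(j^2/\delta)$, a space of dimension at most $M^d$. Lemma~\ref{lem:poly} gives error at most $\eta$ once $\Lambda$ exceeds a threshold that depends on $j$ and $\delta$. Below that threshold, case (a) has cost at most $C_{j,\delta}$.

Regress each $n_k$ on $Y$ over $\mathcal F$. By (F4), with $\mathrm{poly}(N,\dim\mathcal F,1/\eta)$ samples and operations per node, we obtain estimates with
\begin{equation}\label{eq:reg}
\E\|\hat g_k-g_k\|_{L^2}^2\le9\eta^2 .
\end{equation}
This is within the stated bounds. The remaining steps use $\Lambda^{O(j)}$ operations and evaluations of the $\hat g_k$.

\subsubsection{Step 2: derivatives at one point}
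Draw a fresh $Y$. With probability at least $0.98$,
\begin{equation}\label{eq:range}
\frac1{100M}\le Y_k\le100(N+M)\qquad\text{for all }k .
\end{equation}
Define points $b_r$ of the simplex by $b_{kr}=\theta_{kr}Y_k/\ell_r(Y)$. For $z\in\mathbb R_+^M$, let $Y^z_k=Y_k(1+z_k)/(1+z_M)$. By \eqref{eq:g},
\[
\Phi_k(z):=\frac{g_k(Y^z)}{1+z_k}=\sum_r\frac{N_rb_{kr}}{1+b_r\cdot z}.
\]
We evaluate $\hat g_k(Y^z)$ at the points $z=\zeta\alpha$ with $\alpha\in\mathbb N^M$ and $\|\alpha\|_1\le2j$. There are at most $(M+1)^{2j}$ of them.

At these points, $Y^z$ rescales each coordinate of $Y$ by a factor $c$ with $|\log c|\le2j\zeta\le1$. Rescaling a gamma law of shape $\nu$ by $c$ gives relative entropy $\nu(c-1-\log c)\le\nu(\log c)^2$. Conditioning on $n$ and using Pinsker's inequality, we find that the laws of $Y^z$ and $Y$ are within $2j\zeta\sqrt{N+M}$ in total variation. By \eqref{eq:reg} and Markov's inequality, all evaluations are accurate within $\sqrt\eta$, except with probability
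\[
M(M+1)^{2j}\bigl(9\eta+2j\zeta\sqrt{N+M}\bigr)\le0.01 .
\]

Take the forward difference quotient of $\Phi_k$ at $0$, with step $\zeta$, in directions $k_1,\dots,k_{2j}$, and divide it by $(2j)!$. The result is an average of
\[
\sum_rN_r\,b_{kr}b_{k_1r}\cdots b_{k_{2j}r}\,(1+b_r\cdot z)^{-2j-1}
\]
over points $z\ge0$ with $\|z\|_1\le2j\zeta$. It therefore differs from the value at $z=0$ by at most $6Nj^2\zeta$. Using $\hat g_k$ in place of $g_k$ adds an error of at most $(2/\zeta)^{2j}\sqrt\eta=\zeta$. Thus we know every entry of
\[
S=\sum_rN_r\,b_r^{\otimes(2j+1)}
\]
within $7Nj^2\zeta$.

\subsubsection{Step 3: extracting the classes}
Let $U$ be the matrix with columns $b_r^{\otimes j}=\diag(Y)^{\otimes j}\theta_r^{\otimes j}/\ell_r(Y)^j$. By \eqref{eq:range}, its least singular value is at least
\[
\gamma=\Bigl(\frac{s}{10^4M(N+M)}\Bigr)^j=\Lambda^{-O(j)} .
\]
The slices of $S$, viewed as $M^j\times M^j$ matrices, are $S_k=U\diag_r(N_rb_{kr})U^T$. Their sum is $S_+=U\diag_r(N_r)U^T$, whose nonzero singular values are at least $\gamma^2$. Lemma~\ref{lem:sub} gives $R$ and an estimate of an orthonormal basis $Q$ of the range of $U$. We then form
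\[
A_k=(Q^TS_kQ)(Q^TS_+Q)^{-1}=(Q^TU)\diag_r(b_{kr})(Q^TU)^{-1}.
\]
The common spectral projectors of these matrices have norm at most $1/\gamma$. Moreover, $j\|b_r-b_t\|\ge\|b_r^{\otimes j}-b_t^{\otimes j}\|\ge\gamma$ for $r\ne t$. Lemma~\ref{lem:diag}, with $\kappa=\Lambda^{O(j)}$, thus estimates all the $b_r$ with probability $0.99$.

The vector $\theta_r$ is the normalization of $(b_{kr}/Y_k)_k$, whose entries sum to $1/\ell_r(Y)\ge\Lambda^{-O(1)}$. The populations solve $U\mathbf N=S_+\one$. We solve this system by least squares and round.

These operations enlarge the error of Step~2 by a factor $\Lambda^{O(j)}$, with a constant independent of $C_1$. For large $C_1$, the populations are exact and the demands, projected onto the simplex, are within $\varepsilon$. The failure probabilities sum to at most $0.04$. \qed

\section{Lower bound}\label{sec:lower}
The bound in Corollary~\ref{cor:sep} cannot be made polynomial, even with unlimited computation. The proof uses the standard device of matching moments, here supplied by a binary code.

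\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that, for infinitely many $N$, the following holds. Consider networks of $N$ single-server nodes and $N$ jobs, in which the angle between any two demand vectors has cosine at most $0.9$. An algorithm that $\varepsilon$-recovers all of them, with $\varepsilon<0.1$, needs at least $N^{c_0\log N}$ samples.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $b$ be a large even integer, and put $d=\lfloor b/10\rfloor$ and $J=2^{b/2}$. Choose a random subspace $\mathcal C\subset\mathbb F_2^b$ of dimension $b/2+1$ and a random hyperplane $\mathcal C_0\subset\mathcal C$. There are at most $2^{0.47b}$ words of weight at most $d$. Each nonzero word lies in $\mathcal C\cup\mathcal C_0^\perp$ with probability at most $3\cdot2^{-b/2}$. We may therefore fix the subspaces so that $\mathcal C$ and $\mathcal C_0^\perp$ both have minimum weight greater than $d$. Put $\mathcal C_1=\mathcal C\setminus\mathcal C_0$. In a uniform word of $\mathcal C_0$ or of $\mathcal C_1$, any $d$ coordinates are then independent and uniform.

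Let $M=N=2b\,2^{8b}$. Split the nodes into $2b$ equal groups, labelled $(i,\pm)$ for $1\le i\le b$. For $c\in\mathcal C$, let $v_c\in\{\pm1\}^M$ equal $\pm(-1)^{c_i}$ on group $(i,\pm)$. Network $a\in\{0,1\}$ has one job with demands $(\one+v_c)/M$ for each $c\in\mathcal C_a$. Its other $N-J$ jobs have demands $\one/M$.

Two words at Hamming distance $h>b/10$ give demand vectors with cosine $1-h/b<0.9$ and $\ell_1$ distance $2h/b>0.2$. Against $\one/M$, the cosine is $1/\sqrt2$ and the distance is $1$. So both networks are admissible, and $\varepsilon$-recovery distinguishes them. It remains to show that their laws $p_0,p_1$ are close.

\emph{Expansion.} Fix $n$, and form a list of $N$ positions, $n_k$ of which are at node $k$. Draw nodes $(k_c)_{c\in\mathcal C_a}$ from this list without replacement. Since $w(n)=\prod_kn_k!$ cancels the multinomial coefficient in $P_n$, equation \eqref{eq:agg} gives
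\[
p_a(n)\propto F_a(n):=\E\prod_{c\in\mathcal C_a}\bigl(1+v_c(k_c)\bigr)=\sum_{i=0}^JF_{a,i}(n),
\]
where $F_{a,i}$ collects the products of $i$ factors $v_c(k_c)$. Explicitly, $\binom{N}{n}F_{a,i}(n)$ is the coefficient of $y^n$ in $(\one\cdot y)^{N-i}$ times the $i$th elementary symmetric function of the forms $v_c\cdot y$, $c\in\mathcal C_a$. The power sums of these forms agree for $a=0,1$ up to order $d$. By Newton's identities, $F_{0,i}=F_{1,i}$ for $i\le d$.

\emph{Higher terms.} Let $\beta=N^{-1/4}$. Call $n$ \emph{balanced} if $|v_c\cdot n|\le\beta N$ for all $c\in\mathcal C$. For a set $T$ of $i$ words, inclusion--exclusion over coinciding positions gives
\[
\sum_{(x_c)\ \mathrm{distinct}}\ \prod_{c\in T}v_c(x_c)=\sum_{\sigma\in\mathrm{Sym}(T)}\operatorname{sgn}(\sigma)\prod_{\text{cycles }O\text{ of }\sigma}\ \sum_x\prod_{c\in O}v_c(x).
\]
Here $x$ and $x_c$ range over positions, and $v_c$ is evaluated at the corresponding node. If $n$ is balanced, a fixed point of $\sigma$ contributes at most $\beta N$ in absolute value. A longer cycle $O$ contributes at most $N\le(\beta N)^{|O|}$. There are at least $(N/2)^i$ tuples of distinct positions, so
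\[
|F_{a,i}(n)|\le\binom Ji\,i!\,(2\beta)^i\le(2J\beta)^i\le2^{-bi}.
\]
On balanced states, therefore, $F_a\ge1/2$ and $|F_0-F_1|\le4\cdot2^{-b(d+1)}$.

\emph{Unbalanced states.} A uniform element of $\mathcal A$ is the vector of counts from $N$ draws of a P\'olya urn that starts with one ball per node. The average of $v_c$ over the urn is a martingale. It starts at $0$, has increments of size at most $2/N$, and ends at $v_c\cdot n/(2N)$. By Azuma's inequality, a uniform state is unbalanced with probability at most $4Je^{-\sqrt N/32}$.

We always have $0\le F_a\le2^J$, and $\sqrt N\ge J^8$. For large $b$, the uniform averages thus satisfy $\E|F_0-F_1|\le5\cdot2^{-b(d+1)}$ and $\E F_0\ge1/4$. The total variation distance between $p_0$ and $p_1$ is at most
\[
\frac{\E|F_0-F_1|}{\E F_0}\le20\cdot2^{-b^2/10}.
\]
Distinguishing the two laws with probability $0.9$ requires at least $2^{b^2/10}/25$ samples. Since $\log N=\Theta(b)$, the theorem follows.
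\end{proof}

\section{Conclusion}\label{sec:concl}
When the service rates are known, total queue lengths suffice to reconstruct the classes of a closed product-form network. For well-conditioned, linearly independent demands, reconstruction takes polynomial time and needs no normalizing constant. For single-server queues with a delay node and classes separated by a fixed angle, quasi-polynomial cost is both sufficient and necessary. We have not optimized the exponents, which are large, and we have not tested the algorithms numerically. We leave open whether Theorem~\ref{thm:over}(a) can be made polynomial for fixed $j$, and whether unknown service rates can be learned together with the classes.

\appendix

\section{Perturbation of subspaces}
Both lemmas in the Appendix are standard. We prove them in the forms used above.

\begin{lemma}\label{lem:sub}
Suppose that the nonzero singular values of $A$ are at least $\gamma$, and that $\|\hat A-A\|\le\xi\le\gamma/4$. Let $\hat Q$ collect the right singular vectors of $\hat A$ with singular values above $\gamma/2$. Then the row space of $A$ has an orthonormal basis $Q$ of the same size with $\|\hat Q-Q\|\le3\xi/\gamma$. The same holds for the remaining right singular vectors and the kernel of $A$.
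\end{lemma}
\begin{proof}
By Weyl's inequality, exactly $\operatorname{rank}A$ singular values of $\hat A$ exceed $\gamma/2$, and the others are at most $\xi$. A unit vector $v$ in the span of the remaining singular vectors has $\|Av\|\le2\xi$. It is therefore within $2\xi/\gamma$ of $\ker A$. So the largest principal angle between that span and $\ker A$ has sine at most $2\xi/\gamma$. The same is true of their orthogonal complements. Aligning principal vectors gives bases whose distance is at most $\sqrt2$ times this sine.
\end{proof}

\section{Simultaneous diagonalization}
\begin{lemma}\label{lem:diag}
Let $\Pi_1,\dots,\Pi_R$ be real rank-one $R\times R$ matrices with $\Pi_r\Pi_t=\delta_{rt}\Pi_r$. Let $v_1,\dots,v_R\in\mathbb R^q$ and $A_i=\sum_rv_{ri}\Pi_r$. Suppose that $\kappa\ge2$ bounds $q$, $R$, $\|\Pi_r\|$ and $\|v_r\|$, and that $\|v_r-v_t\|\ge1/\kappa$ for $r\ne t$. There is an absolute constant $C_2$ with the following property. From real matrices $\hat A_i$ with $\|\hat A_i-A_i\|\le\xi\le\kappa^{-C_2}$, one can compute in polynomial time, with probability at least $0.99$, all pairs $(\Pi_r,v_r)$ within $\kappa^{C_2}\xi$, up to relabelling.
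\end{lemma}
\begin{proof}
Draw a standard normal $c\in\mathbb R^q$. With probability at least $0.99$, we have $\|c\|\le20\sqrt q$ and the numbers $\lambda_r=c\cdot v_r$ are pairwise at least $g=1/(200\kappa^3)$ apart. Put $A=\sum_ic_iA_i$ and $\hat A=\sum_ic_i\hat A_i$, so that $\|\hat A-A\|\le20q\xi$.

The resolvent $(z-A)^{-1}=\sum_r\Pi_r/(z-\lambda_r)$ has norm at most $4\kappa^2/g$ outside the discs $|z-\lambda_r|<g/4$. For large $C_2$, the Neumann series shows that $(z-\hat A)^{-1}$ exists there and differs from $(z-A)^{-1}$ by at most $\kappa^{O(1)}\xi$.

Integrating around each disc gives a spectral projector $\hat\Pi_r$ of $\hat A$ with $\|\hat\Pi_r-\Pi_r\|\le\kappa^{O(1)}\xi<1$. It therefore has rank one, and it is real by conjugation symmetry. So $\hat A$ has $R$ simple real eigenvalues. Return its spectral projectors $\hat\Pi_r$, together with $\hat v_{ri}=\operatorname{tr}(\hat A_i\hat\Pi_r)$.
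\end{proof}

\end{document}
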